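# Optimal Simulators: Tightest Pathwise Upper Bounds to Evaluate Reinforcement Learning Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martingale upper bounds on the optimal value function $V^\star$, such as the UVIP procedure of Belomestny, Levin, Naumov and Samsonov, maximize over actions after the random outcomes are revealed. They therefore depend on how the simulator couples the outcomes of different actions, which the decision process leaves unspecified. We determine the best coupling: the smallest pathwise bound is the integral of the optimal quantiles of the penalized return. With effective horizon $H$, the standard couplings can inflate the policy error by a factor of order $H$. The best coupling reduces this factor to order $\sqrt H$ on any state space, and we find the sharp constant. In finite models with positive transitions and an action gap, its excess over $V^\star$ is exponentially small in $H$. We also give minimax rates for a single simulator serving all rewards and policies, and a model-free tabular algorithm with square-root dependence on $H$.

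## 1 Introduction

To certify that a policy $\pi$ is nearly optimal, one needs an upper bound on the suboptimality gap $\Delta_\pi=V^\star-V^\pi$. The upper value iterative procedure (UVIP) of [1] lets the agent see the next state before acting, and charges a martingale penalty built from $V^\pi$. Its limit satisfies
$$0\le V^{\rm up}-V^\star\le 2\gamma H\|\Delta_\pi\|,\qquad H=(1-\gamma)^{-1}.$$
The factor $H$ cannot be removed, so for long horizons a good policy may receive a poor certificate.

The construction involves a choice that is easy to overlook. A Markov decision process (MDP) prescribes the law of the trajectory for each action sequence separately. A maximum over actions inside an expectation requires their joint law. In [1], as in most work on information relaxation, this joint law comes from feeding the same noise variable $\xi_t$ to all transitions at time $t$. We ask *which joint law gives the tightest bound, and how much of the factor $H$ is due to the usual choice.*

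**Contributions and Organization.**

- We give an exact formula for the smallest pathwise bound over all simulators, and construct a simulator attaining it (Theorem 6.1).
- This simulator replaces $H$ by $\sqrt H$, with a sharp constant (Theorem 6.2). Under mixing, nondegeneracy and an action gap, it replaces $H$ by $Ce^{-cH}$ (Theorem 6.3). In both settings there are two-state examples where every standard simulator loses a factor of order $H$.
- If the simulator must be fixed before the reward and the policy, the minimax factor is $\min\{H,\sqrt{|\mathsf X|H}\}$ on finite spaces and $H^{1-1/d}$ on $[0,1]^d$, $d\ge3$ (Theorem 6.4).
- A linear program built from samples of the transitions attains the factor $\sqrt{|\mathsf X||\mathsf A|H/2}$ (Theorem 6.5).

Section 2 fixes the setting and Section 3 reviews earlier work. Sections 4 and 5 introduce simulators and the algorithm. Section 6 states the results, Section 7 gives examples, and Section 8 lists open questions. The proofs are in Appendix A.

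**Notations and definitions.** We take $\gamma\in[1/2,1)$, so that $\gamma^H\ge1/4$, and put $v=\gamma^2/(1-\gamma^2)\le H/2$. We write $\|f\|$ for the supremum norm, $\operatorname{osc}(f)=\sup f-\inf f$, and $\operatorname{Lip}(f)$ for the Lipschitz constant. Since $\Delta_\pi\ge0$, we have $\operatorname{osc}(\Delta_\pi)\le\|\Delta_\pi\|$. The distance $W_\infty$ between laws on $\mathbb R$ is the uniform distance between their quantile functions. The symbols $\lesssim,\gtrsim$ hide absolute constants, and $\zeta$ is a standard normal variable.

## 2 Preliminary

The MDP has a standard Borel state space $\mathsf X$, a finite action set $\mathsf A$, kernels $P^a$ and measurable rewards with $|r^a|\le R_{\max}$. A *policy* is a measurable map $\mathsf X\to\mathsf A$, and $\pi^\star$ is an optimal one. A *strategy* $\mu$ chooses each action as a measurable function of the history. It induces a law $\mathsf P^\mu_x$ on trajectories $(x_0,a_0,x_1,\dots)$ with $x_0=x$. The action gaps are
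$$g(x,a)=V^\star(x)-r^a(x)-\gamma P^aV^\star(x)\ge0.$$

For bounded measurable $f$, define the functions of a trajectory
$$\mathcal M(f)=\sum_{t\ge0}\gamma^{t+1}\big(f(x_{t+1})-P^{a_t}f(x_t)\big),\qquad G=\sum_{t\ge0}\gamma^tr^{a_t}(x_t)-\mathcal M(V^\pi).$$
Under every strategy, $\mathcal M(f)$ is a sum of martingale differences. We call $G$ the *penalized return*. Telescoping $\gamma^tV^\star(x_t)$ gives
$$G=V^\star(x_0)-\sum_{t\ge0}\gamma^tg(x_t,a_t)+\mathcal M(\Delta_\pi).\tag{1}$$

UVIP uses a representation $Y^{x,a}=\psi(x,a,\xi)\sim P^a(\cdot|x)$ and the martingale functions $\Phi_\pi^{x,a}(y)=V^\pi(y)-P^aV^\pi(x)$. Its limit solves
$$V^{\rm up}(x)=\mathsf E\max_a\big\{r^a(x)+\gamma\big(V^{\rm up}(Y^{x,a})-\Phi_\pi^{x,a}(Y^{x,a})\big)\big\}.\tag{2}$$
Suppose each iteration replaces this expectation by one fresh sample of $\xi$. This is Algorithm 2 of [1] with $M_2=1$, exact inner expectations and no interpolation. Unrolling the recursion shows that the iterates then converge in law to the supremum of $G$ over all action sequences, driven by a common i.i.d. noise. The mean of such a supremum is a *pathwise bound*.

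## 3 Related Works

Pathwise bounds for control problems are due to Rogers [2] and to Brown, Smith and Sun [3]. Later work mostly improves the penalty while keeping the simulator fixed; see [4, 5]. For optimal stopping, the duality gap is known to grow only like the square root of the horizon [6, 7]. There all decisions share one trajectory, so the question of coupling does not arise. Theorem 6.2 extends this order to general MDPs with finitely many actions.

The closest work is that of Brown and Haugh [8]. They obtain different bounds from different formulations of one MDP, changing the transitions and correcting by likelihood ratios. We keep the transitions and optimize over all couplings. That an MDP does not determine the joint outcomes of different actions is also the starting point of [9], where a one-step coupling is part of the model, and of [10], which bounds counterfactual transition probabilities. We know of no earlier determination of the optimal coupling for a dual bound, or of its dependence on the horizon.

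Several ingredients are classical. For a single decision, Theorem 6.1 is the Fréchet–Hoeffding bound, attained by the comonotone coupling. Dynamic programming for threshold probabilities and quantiles is developed in [11, 12]. Our addition is that the optima for all thresholds are realized together by the hindsight optimum of a single simulator. We also use the stack representation of Markov chains [13], which underlies information relaxations for bandits [14], Dudley's multiscale bound for Lipschitz functions [15], and the splitting technique [16].

## 4 Simulators and Distributional Upper Solutions

**Definition 4.1.** A *simulator* $\mathcal S$ started at $x$ is a family of random states $X_w$, indexed by finite words $w$ over $\mathsf A$, with $X_\emptyset=x$ and
$$\mathsf P(X_{wa}\in\cdot\mid X_{w'},\ w'\text{ a prefix of }w)=P^a(\cdot|X_w).$$
Here $w$ counts as its own prefix. The simulator is *synchronous* if $X_{wa}=\psi(X_w,a,\xi_{|w|})$ with i.i.d. $\xi_t$ and $\psi$ as in Section 2.

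The only requirement is that each fixed action sequence produces a trajectory with the correct law. Synchronous simulators include both common random numbers and independent draws for different actions.

Any strategy $\mu$ can be run on a simulator, and the resulting trajectory has law $\mathsf P_x^\mu$. Indeed, the event that $\mu$ begins with the word $w$ is determined by the states along $w$, whose law is prescribed.

Write $\sup_{\mathbf a}G$ for the supremum of $G$ over the trajectories that $\mathcal S$ assigns to infinite action sequences. Running $\pi^\star$ shows that
$$U_{\mathcal S}(x):=\mathsf E\sup_{\mathbf a}G\ \ge\ V^\star(x).$$
Our main object is $U^\star(x)=\inf_{\mathcal S}U_{\mathcal S}(x)$.

It is described by a distributional version of upper solutions, a notion whose development is suggested in [1]. For a kernel $\nu=(\nu_x)$ of laws on $\mathbb R$ with uniformly bounded supports, define $\mathcal D\nu$ by
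$$(\mathcal D\nu)_x(s,\infty)=\max_a\mathsf P\big(r^a(x)+\gamma(Z-\Phi_\pi^{x,a}(Y))>s\big),\qquad Y\sim P^a(\cdot|x),\quad Z|Y\sim\nu_Y.$$

**Definition 4.2.** The kernel $\nu$ is a *distributional upper solution* if $\nu_x$ stochastically dominates $(\mathcal D\nu)_x$ for all $x$.

The operator $\mathcal D$ is monotone, and shifting its argument by $c$ shifts its value by $\gamma c$. It is therefore a $\gamma$-contraction for $\sup_xW_\infty$. Its fixed point $\nu^\star$ is the least distributional upper solution.

## 5 Stack UVIP

The optimal simulator depends on the model. For finite $\mathsf X$ there is a simple alternative that does not. Keep a stack of independent samples for each pair $(y,a)$, and let the $j$th use of that pair read the $j$th sample. An agent with hindsight can then no longer skip a bad sample by waiting.

To avoid a combinatorial maximization, we dualize the requirement that the samples read form a trajectory.

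> **Algorithm 1: Stack UVIP**
>
> **Input:** $x$, $V^\pi$, $\gamma$, integers $n,M_1\ge1$.
>
> 1. For all $y,a$ and $1\le j\le n$, draw independent $Y_j^{y,a},Y_{j,1}^{y,a},\dots,Y_{j,M_1}^{y,a}\sim P^a(\cdot|y)$.
> 2. Set $\widehat A_j^{y,a}=r^a(y)-V^\pi(y)+\gamma M_1^{-1}\sum_lV^\pi(Y_{j,l}^{y,a})$.
> 3. With $e_j^{y,a}(f)=\widehat A_j^{y,a}+\gamma f(Y_j^{y,a})-f(y)$, compute
> $$\widehat\Delta=\min_{f:\mathsf X\to[0,\infty)}\Big\{f(x)+\sum_{y,a}\max_{0\le k\le n}\sum_{j=1}^ke_j^{y,a}(f)\Big\}.$$
>
> **Result:** $\widehat V(x)=V^\pi(x)+\widehat\Delta+2\gamma^nHR_{\max}$.

Step 3 is a linear program with $O(|\mathsf X||\mathsf A|)$ variables and $O(n|\mathsf X||\mathsf A|)$ constraints. The algorithm uses as many samples as $n$ iterations of Approximate UVIP with fresh samples and $M_2=1$.

## 6 Theoretical Results

Call a function $\Psi$ of the trajectory *regular* if it is a uniform limit of bounded measurable functions $\Psi_n$ of $(x_0,a_0,\dots,x_n)$. Both $G$ and $\mathcal M(f)$ are regular.

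**Theorem 6.1.** *Let $\Psi$ be regular. Every simulator started at $x$ satisfies*
$$\mathsf P\Big(\sup_{\mathbf a}\Psi>s\Big)\ge\sup_\mu\mathsf P_x^\mu(\Psi>s),\qquad s\in\mathbb R,$$
*and some simulator attains equality for all $s$ simultaneously. For $\Psi=G$, the resulting law of $\sup_{\mathbf a}G$ is $\nu_x^\star$. In particular, the infimum defining $U^\star(x)$ is attained, and*
$$U^\star(x)=\int s\,\nu^\star_x(ds)=\int_0^1\sup_\mu q_x^\mu(\tau)\,d\tau,$$
*where $q_x^\mu$ is the quantile function of $G$ under $\mathsf P_x^\mu$.*

*Proof.* See Section A.1.

Thus the only unavoidable benefit of hindsight is that different quantiles may be optimized by different strategies. The next result bounds this benefit.

**Theorem 6.2.** *For every MDP, policy $\pi$ and state $x$,*
$$0\le U^\star(x)-V^\star(x)\le\tfrac12\sqrt H\,\operatorname{osc}(\Delta_\pi).$$
*As $\gamma\to1$, the smallest constant that can replace $\frac12$ converges to $2^{-3/2}\,\mathsf E|\zeta|\approx0.282$.*

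*Proof.* See Section A.2.

**Mixing models.** Let $P^\star$ be the transition kernel of $\pi^\star$. We make three assumptions, with $\alpha\in(0,1/2]$ and $\beta\in(0,1]$.

**A1.** There is a probability measure $\lambda$ with $P^\star(\cdot|x)\ge\alpha\lambda$ for all $x$.

**A2.** $\operatorname{Var}_\lambda(\Delta_\pi-\gamma P^\star\Delta_\pi)\ge\alpha\operatorname{osc}(\Delta_\pi)^2$.

**A3.** $g(x,a)\ge\beta\operatorname{osc}(\Delta_\pi)$ whenever $a\ne\pi^\star(x)$.

**Theorem 6.3.** *Under A1–A3 there are $C,c>0$, depending only on $\alpha$ and $\beta$, such that*
$$U^\star(x)-V^\star(x)\le Ce^{-cH}\operatorname{osc}(\Delta_\pi),\qquad x\in\mathsf X.$$

**Corollary 6.1.** *Let $\mathsf X$ be finite, let all transition probabilities be at least $p>0$, and let $g(x,a)\ge g_0>0$ for $a\ne\pi^\star(x)$. Then for every policy $\pi$ and state $x$,*
$$\Delta_\pi(x)\le U^\star(x)-V^\pi(x)\le(1+Ce^{-cH})\,\Delta_\pi(x),$$
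*where $C,c>0$ depend only on $p$ and $g_0/R_{\max}$.*

*Proof.* Both statements are proved in Section A.3.

**One simulator for all rewards and policies.** The simulators above are tailored to $r$ and $\pi$. We now determine the cost of fixing the simulator first. Let $\mathsf X$ be a compact metric space of diameter $\mathsf D>0$, and let $\mathcal N(\varepsilon)$ be the least size of an $\varepsilon$-net.

**Theorem 6.4.** *Fix $\gamma$.*

*(i) For any kernels $(P^a)$ and any $x$, there is a simulator $\mathcal S$ such that, for all rewards and policies,*
$$U_{\mathcal S}(x)-V^\star(x)\lesssim\operatorname{Lip}(\Delta_\pi)\inf_{0<\varepsilon\le\mathsf D}\Big\{\varepsilon H+\sqrt H\int_\varepsilon^{\mathsf D}\sqrt{\mathcal N(\delta)}\,d\delta\Big\}.$$

*(ii) If $\mathcal N(\varepsilon)\ge2$, there are kernels with three actions and a state $x$ with the following property. For every simulator $\mathcal S$, there are $1$-Lipschitz rewards and a policy with $\operatorname{Lip}(\Delta_\pi)\le1$ such that*
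$$U_{\mathcal S}(x)-V^\star(x)\gtrsim\varepsilon\sqrt{H\min\{\mathcal N(\varepsilon),H\}}.$$

**Corollary 6.2.** *In the worst case over kernels, the best factor multiplying $\operatorname{Lip}(\Delta_\pi)$ has the following order. For cubes, the constants may depend on $d$.*

| State space | Factor |
|---|---|
| finite, with the discrete metric | $\min\{H,\sqrt{\lvert\mathsf X\rvert H}\}$ |
| $[0,1]$ | $\sqrt H$ |
| $[0,1]^2$ | between $\sqrt H$ and $\sqrt H\log H$ |
| $[0,1]^d$, $d\ge3$ | $H^{1-1/d}$ |

*Proof.* Both statements are proved in Section A.4.

**The model-free estimator.** When $|\mathsf A|$ is bounded and $|\mathsf X|\le H$, Algorithm 1 attains the first rate in the table.

**Theorem 6.5.** *For finite $\mathsf X$ and all $n,M_1\ge1$,*
$$0\le\mathsf E\widehat V(x)-V^\star(x)\le\sqrt{\frac{|\mathsf X||\mathsf A|H}2}\,\Big(\operatorname{osc}(\Delta_\pi)^2+\frac{\operatorname{osc}(V^\pi)^2}{M_1}\Big)^{1/2}+2\gamma^nHR_{\max}.$$

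*Proof.* See Section A.5.

## 7 Examples

For a synchronous simulator, put
$$\kappa_0=\inf_x\mathsf E\max_a\big\{-g(x,a)+\gamma\big(\Delta_\pi(Y^{x,a})-P^a\Delta_\pi(x)\big)\big\}.$$
Choosing the maximizing action at each step and using (1) gives $U_{\mathcal S}-V^\star\ge\kappa_0H$. Subtracting $V^\star$ in (2) gives $\inf(V^{\rm up}-V^\star)\ge\kappa_0+\gamma\inf(V^{\rm up}-V^\star)$. Hence also $V^{\rm up}-V^\star\ge\kappa_0H$.

In both examples $\mathsf X=\{0,1\}$, and action $a$ leads to state $1$ with probability $p_a$ from either state.

**Example 7.1.** The actions *wait*, *toss* and *quit* have
$$(p_a,r^a(x))=(0,0),\quad(\tfrac12,0),\quad(0,-x).$$
Let $\pi$ always quit. Then $V^\star=0$ and $\Delta_\pi(x)=x$. Tossing exactly when the outcome is $1$, and waiting otherwise, shows that $\kappa_0\ge\gamma/4$ for every $\psi$. So UVIP and every synchronous pathwise bound exceed $V^\star$ by at least $\gamma H/4$. Algorithm 1 with $n\ge H\log H$ has bias $O(\sqrt H)$.

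**Example 7.2.** Actions $1,2,3$ have
$$(p_a,r^a(x))=(\tfrac34,0),\quad(\tfrac14,-\tfrac18),\quad(\tfrac12,-1-x).$$
Let $\pi\equiv3$. Then $\pi^\star\equiv1$, $V^\star=0$ and $\Delta_\pi(x)=x+\text{const}$. The centered variables $Z_a=Y^{x,a}-p_a$ satisfy $|Z_1-Z_2|\ge1/2$ under any coupling. Thus $\mathsf E\max(Z_1,Z_2)\ge1/4$, and UVIP and all synchronous bounds lose at least $(2\gamma-1)H/8$. In contrast, Theorem 6.3 applies as in Corollary 6.1 and gives $U^\star-V^\star\le Ce^{-cH}$.

The exponential order is correct here. Under $\pi^\star$ we have $G\le\gamma H/4$. Play action $2$ for $n=\lceil3H\rceil$ steps and action $1$ afterwards. With probability $4^{-n}$ the first $n$ transitions lead to state $1$, and then
$$G\ge H\big[(1-\gamma^n)(\tfrac34\gamma-\tfrac18)-\tfrac34\gamma^{n+1}\big]\ge\gamma H/4+0.09H.$$
Theorem 6.1 yields $U^\star-V^\star\ge0.09H\,4^{-n}$.

## 8 Conclusion and Future Work

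The choice of simulator can move a pathwise duality gap from linear in the horizon to exponentially small, with the MDP and the penalty unchanged. Theorems 6.1–6.4 concern tightness. Their simulators use the model, and we do not claim that they can be sampled efficiently. We also do not claim that $U^\star\le V^{\rm up}$ in every MDP, since (2) averages inside the recursion. It remains open to find an efficient analogue of Algorithm 1 for large state spaces, and to close the logarithmic gap for $d=2$.

## Appendix A. Proof of the Main Results

### A.1 Proof of Theorem 6.1

The inequality follows by running $\mu$ on the simulator. To attain it, we first compute the law that the hindsight optimum should have after each history. We then sample that optimum first and generate states consistent with it.

*Step 1: the target laws.* Let $\bigvee_a\nu_a$ be the law whose tail function is the maximum of those of the $\nu_a$. Its quantile function is the maximum of their quantile functions. Both $\bigvee$ and mixing are monotone and commute with shifts, so both are nonexpansive in $W_\infty$.

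Put $\varepsilon_n=\sup|\Psi-\Psi_n|$. For a history $h=(x_0,a_0,\dots,x_k)$ of length $k\le n$, define backwards
$$\nu_h^n=\delta_{\Psi_n(h)}\quad(k=n),\qquad\nu_h^n=\bigvee_a\int\nu^n_{hay}\,P^a(dy|x_k)\quad(k<n).$$
Evaluated on $(s,\infty)$, this is the finite-horizon Bellman recursion for the terminal reward $\mathbf 1\{\Psi_n>s\}$. Hence
$$\nu_x^n(s,\infty)=\max_\mu\mathsf P_x^\mu(\Psi_n>s).\tag{3}$$

If $k=n\le m$, then $\nu_h^m$ is supported within $\varepsilon_n+\varepsilon_m$ of $\Psi_n(h)$. By nonexpansiveness, $W_\infty(\nu_h^n,\nu_h^m)\le\varepsilon_n+\varepsilon_m$ whenever $k\le n\le m$. The limits $\nu_h$ therefore exist, are measurable in $h$, and satisfy
$$\nu_h=\bigvee_a\nu_{h,a},\qquad\nu_{h,a}:=\int\nu_{hay}\,P^a(dy|x_k).\tag{4}$$
Moreover, $\nu_h$ is supported within $\varepsilon_k$ of $\Psi_k(h)$.

The function $s\mapsto\sup_\mu\mathsf P^\mu_x(\Psi>s)$ is nonincreasing and right-continuous, so it is the tail of a law. By (3), this law is within $\varepsilon_n$ of $\nu_x^n$ in $W_\infty$. It therefore equals $\nu_x$.

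*Step 2: the simulator.* We use the transfer theorem [17, Theorem 6.10]. It states that if $(\xi,\eta)$ are random elements of standard Borel spaces and $\tilde\xi\overset d=\xi$, then there is $\tilde\eta$ with $(\tilde\xi,\tilde\eta)\overset d=(\xi,\eta)$. One can take $\tilde\eta$ to be a measurable function of $\tilde\xi$ and an independent uniform variable.

Let $h_w$ be the random history along $w$. We construct $X_w$ and real variables $Z_w$ recursively, so that $Z_w|h_w\sim\nu_{h_w}$. Start with $X_\emptyset=x$ and $Z_\emptyset\sim\nu_x$.

Suppose $(h_w,Z_w)$ has been constructed. Let $q_{h,a}$ be the quantile function of $\nu_{h,a}$, and let $\vartheta$ be uniform and independent of $h_w$. By (4),
$$\big(h_w,\max_aq_{h_w,a}(\vartheta)\big)\overset d=(h_w,Z_w).$$
Transferring the vector $(q_{h_w,a}(\vartheta))_a$ gives variables $(Z_{wa})_a$ such that
$$Z_w=\max_aZ_{wa}\ \text{ a.s.},\qquad Z_{wa}|h_w\sim\nu_{h_w,a}.\tag{5}$$

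For each $a$, take auxiliary variables with $Y|h_w\sim P^a(\cdot|X_w)$ and $Z'|(h_w,Y)\sim\nu_{h_waY}$. Then $(h_w,Z')\overset d=(h_w,Z_{wa})$. A second transfer gives $X_{wa}$ with
$$(h_w,Z_{wa},X_{wa})\overset d=(h_w,Z',Y).$$
Thus $X_{wa}$ has the conditional law required by Definition 4.1, and $Z_{wa}|h_{wa}\sim\nu_{h_{wa}}$. This completes the recursion.

*Step 3: the hindsight optimum.* By (5), almost surely $Z_\emptyset=\max_{|w|=n}Z_w$ for every $n$. Also $|Z_w-\Psi_n(h_w)|\le\varepsilon_n$ when $|w|=n$. Hence $|Z_\emptyset-\sup_{\mathbf a}\Psi|\le2\varepsilon_n\to0$, and $\sup_{\mathbf a}\Psi$ has law $\nu_x$.

For $\Psi=G$, let $\Psi_n$ collect the terms with $t<n$. By induction $\nu_x^n=(\mathcal D^n\delta_0)_x$, which converges to $\nu_x^\star$. Finally, $\sup_\mu q_x^\mu(\tau)\le s$ holds exactly when $\sup_\mu\mathsf P^\mu_x(G>s)\le1-\tau$. So $\sup_\mu q_x^\mu$ is the quantile function of $\nu_x^\star$. ∎

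### A.2 Proof of Theorem 6.2

If $\operatorname{osc}(\Delta_\pi)=0$, then $G\le V^\star(x)$ by (1) and the gap is zero. Otherwise rescale so that $\operatorname{osc}(\Delta_\pi)=1$. Theorem 6.1 and (1) give
$$U^\star(x)-V^\star(x)\le\frac{\sqrt v}2\int_0^\infty\sup_\mu\mathsf P_x^\mu\big(\mathcal M(\Delta_\pi)>s\sqrt v/2\big)\,ds.\tag{6}$$
Given the past, the $k$th increment $d_k$ of $\mathcal M(\Delta_\pi)$ lies in an interval of length $\gamma^k$. By the Azuma–Hoeffding inequality, the integrand is at most $e^{-s^2/2}$. So (6) is at most $0.63\sqrt v\le\frac12\sqrt H$.

For the sharp constant we use the Skorokhod embedding for martingales [18, Theorem A.1]. It represents the partial sums, in law, as a Brownian motion at times $\tau_1+\dots+\tau_k$. Given the past, $\tau_k$ has the same mean as $d_k^2$, and the mean of $\tau_k^2$ is at most an absolute constant times that of $d_k^4$.

The conditional means of the $\tau_k$ therefore sum to at most $v/4$, and their conditional variances sum to $O(v)$. Chebyshev's inequality and the reflection principle bound the integrand in (6) by
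$$\mathsf P\big(\sqrt{1+\eta}\,|\zeta|>s\big)+O(\eta^{-2}v^{-1})$$
for any $\eta>0$, uniformly over MDPs. Let $\gamma\to1$, using domination by $e^{-s^2/2}$, and then let $\eta\to0$. The integral is at most $\mathsf E|\zeta|+o(1)$. Since $v\sim H/2$, this is the claimed upper bound.

For the converse take Example 7.1. Waiting forever gives $G=0$, so
$$U^\star(x)=\int_0^\infty\sup_\mu\mathsf P_x^\mu(G>s)\,ds.$$
A toss at time $t$ adds $\pm\gamma^{t+1}/2$ to $G$, with a fair sign. Toss until the partial sum exceeds $s\sqrt v/2$, and then wait. By the invariance principle for independent summands, the success probability tends to the probability that Brownian motion exceeds $s$ on $[0,1]$. This equals $\mathsf P(|\zeta|>s)$, and Fatou's lemma finishes the proof. ∎

### A.3 Proof of Theorem 6.3 and Corollary 6.1

We show that $\pi^\star$ maximizes every tail probability of $G$, up to an exponentially small error. The reason is that the law of $G$ is nearly flat on bounded intervals, so a single deviation matters mainly through its mean.

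Normalize $\operatorname{osc}(\Delta_\pi)=1$. Put $f=\Delta_\pi-\inf\Delta_\pi\in[0,1]$ and $u=f-\gamma P^\star f\in[-1,1]$. By A2, $\operatorname{Var}_\lambda u\ge\alpha$. The constants $C,c$ may change from line to line. We may assume that $H$ is large, since bounded $H$ is covered by increasing $C$.

Using A1, generate the chain $P^\star$ with i.i.d. Bernoulli($\alpha$) variables $B_t$. If $B_t=1$, draw $X_t$ afresh from $\lambda$. Otherwise use the kernel $(P^\star-\alpha\lambda)/(1-\alpha)$. Let $Z=\sum_{t\ge0}\gamma^tu(X_t)$ with $X_0\sim\lambda$.

**Proposition A.1.** *Let $\ell,\kappa\in(0,1]$ and $m(z)=\mathsf P(z<Z\le z+\ell)$. There are $C,c>0$, depending only on $\alpha,\ell,\kappa$, such that*
$$m(z')\le e^\kappa m(z)+Ce^{-cH}\quad\text{whenever }|z-z'|\le1.$$

*Proof.* Let $b\in(0,1)$ be a constant chosen below. Let $J$ be the set of even $t$ with $b/e<\gamma^t\le b$ and $B_t=B_{t+1}=1$. This time window contains at least $H/2-2$ even integers. Hence $n=|J|\ge\alpha^2H/4$ outside an event of probability $Ce^{-cH}$.

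Condition on such a sequence $(B_t)$ and on $(X_t)_{t\notin J}$. The states $X_t$, $t\in J$, are then i.i.d. with law $\lambda$. Up to an additive constant, $Z$ equals
$$S=\sum_{t\in J}\gamma^t\big(u(X_t)-\lambda(u)\big).$$
Each summand lies in an interval of length $2b$ and has variance at least $\alpha b^2/e^2$. It suffices to prove the inequality for $S$ and average.

For $|\theta|\le\kappa/8$, let $\mathsf P_\theta$ have density proportional to $e^{\theta S}$. The summands stay independent, and each tilted marginal has density at least $1/2$ with respect to the original one. Hence
$$\sigma_\theta^2:=\operatorname{Var}_\theta S\ge\alpha b^2n/16.$$
Since $\frac d{d\theta}\mathsf E_\theta S=\sigma_\theta^2$, every $z$ with $|z|\le z_1:=\kappa\alpha b^2n/128$ equals $\mathsf E_\theta S$ for some such $\theta$.

Fix such a $z$. By the Berry–Esseen theorem for independent summands, the law of $S$ under $\mathsf P_\theta$ is within Kolmogorov distance $2b/\sigma_\theta$ of that of $z+\sigma_\theta\zeta$. Let $\varphi$ be the standard normal density. Every interval $I\subset[z-2,z+2]$ of length $\ell$ then satisfies
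$$\ell\varphi(2/\sigma_\theta)-4b\le\sigma_\theta\,\mathsf P_\theta(S\in I)\le\ell\varphi(0)+4b.$$
Choose $b$ small in terms of $\ell$ and $\kappa$, and then $H$ large. The tilted probabilities of any two such intervals have ratio at most $e^{\kappa/2}$. Removing the tilt costs a further factor of at most $e^{4|\theta|}\le e^{\kappa/2}$. This settles the case $|z|\le z_1$.

If $|z|>z_1$, Hoeffding's inequality gives $\mathsf P(z'<S\le z'+\ell)\le\mathsf P(|S|\ge z_1-2)\le Ce^{-cH}$. ∎

Iterating Proposition A.1 in both directions gives, for integers $k\ge|z-s|$,
$$|m(z)-m(s)|\le(e^{\kappa k}-1)\,m(s)+Cke^{\kappa k}e^{-cH}.\tag{7}$$

**Proposition A.2.** *Let $\mu$ play any action $a$ first and then follow $\pi^\star$. For all $x$ and $s$,*
$$\mathsf P_x^\mu(G>s)\le\mathsf P_x^{\pi^\star}(G>s)+Ce^{-cH}.$$

*Proof.* We may assume $a\ne\pi^\star(x)$. By (1) and A3, under $\mu$,
$$G-V^\star(x)\le R_a:=-\beta-\gamma P^af(x)+\sum_{t\ge1}\gamma^tu(X_t).$$
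Under $\pi^\star$, with trajectory $(X'_t)$,
$$G-V^\star(x)=R_\star:=-\gamma P^\star f(x)+\sum_{t\ge1}\gamma^tu(X'_t).$$
The means of $R_a$ and $R_\star$ are $-\beta$ and $0$. Both variables lie in $[-2H,2H]$, so it suffices to compare their tails at $|s|\le2H$.

Use the same $B_t$, $t\ge2$, for both chains, and merge them at $\tau=\min\{t\ge2:B_t=1\}$. Then
$$R_a=L_a+\gamma^\tau Z,\qquad R_\star=L_\star+\gamma^\tau Z,$$
where $Z$ has the law above and is independent of $(\tau,L_a,L_\star)$. Also $|L_a|,|L_\star|\le\tau+1$ and $\mathsf E(L_\star-L_a)=\beta$.

Let $F$ be the distribution function of $Z$. With $z_a=(s-L_a)\gamma^{-\tau}$ and $z_\star=(s-L_\star)\gamma^{-\tau}$,
$$\mathsf P(R_\star>s)-\mathsf P(R_a>s)=\mathsf E[F(z_a)-F(z_\star)].$$
Monotonicity of $F$ gives
$$\ell\,[F(z_a)-F(z_\star)]\ge\int_{z_a-\ell}^{z_a}F-\int_{z_\star}^{z_\star+\ell}F=\int_{z_\star}^{z_a-\ell}m(z)\,dz,$$
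where the last integral is oriented.

On $\{\tau\le H\}$ we have $\gamma^{-\tau}\le4$ and $\gamma^{-\tau}-1\le4\tau/H$. Both endpoints of the last integral are then within $15\tau$ of $s$. By (7), the integral is at least
$$m(s)\Big[(L_\star-L_a)\gamma^{-\tau}-\ell-30\tau(e^{15\kappa\tau}-1)\Big]-C\tau^2e^{15\kappa\tau}e^{-cH}.$$

Take $\ell=\beta/4$. Since $\tau$ has geometric tails, we can choose $\kappa=\kappa(\alpha,\beta)$ such that
$$\mathsf E[30\tau(e^{15\kappa\tau}-1)]\le\beta/4,\qquad\mathsf E[\tau^2e^{15\kappa\tau}]<\infty.$$
The expectation of the square bracket over $\{\tau\le H\}$ is then at least $\beta/2-C/H$, which is nonnegative for large $H$. As $\mathsf P(\tau>H)\le Ce^{-cH}$, the claim follows. ∎

*Proof of Theorem 6.3.* Given a strategy $\mu$, let $\mu_n$ follow it for $n$ steps and then switch to $\pi^\star$. Apply Proposition A.2 conditionally on the history at each of the times $0,\dots,n-1$. This gives
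$$\mathsf P_x^{\mu_n}(G>s)\le\mathsf P_x^{\pi^\star}(G>s)+Cne^{-cH}.$$
Couple $\mu$ and $\mu_n$ to agree for $n$ steps. By (1), the penalized return of $\mu$ exceeds that of $\mu_n$ by at most $2\gamma^nH$.

Let $\bar F(s)=\sup_\mu\mathsf P_x^\mu(G-V^\star(x)>s)$, and let $\bar F_0$ be the same tail under $\pi^\star$. We have shown that
$$\bar F(s)\le\bar F_0(s-2\gamma^nH)+Cne^{-cH}.$$
The functions $\bar F$ and $\bar F_0$ agree outside $[-H,H]$. By Theorem 6.1,
$$U^\star(x)-V^\star(x)=\int_{-H}^H(\bar F-\bar F_0)\le2\gamma^nH+2CHne^{-cH}.$$
It remains to take $n=\lceil H^2\rceil$. ∎

*Proof of Corollary 6.1.* Take $\lambda$ uniform. The kernel of every policy contracts oscillations by a factor of at most $1-p$. Hence
$$\operatorname{osc}(\Delta_\pi)\le4R_{\max}/p,\qquad\operatorname{osc}(\Delta_\pi-\gamma P^\star\Delta_\pi)\ge p\operatorname{osc}(\Delta_\pi).$$
Any function $f$ has $\operatorname{Var}_\lambda f\ge\operatorname{osc}(f)^2/(2|\mathsf X|)$, and $|\mathsf X|\le1/p$. So A1–A3 hold with $\alpha=p^3/2$ and $\beta=\min\{1,pg_0/(4R_{\max})\}$. Finally, $\Delta_\pi(x)\ge\gamma P^{\pi(x)}\Delta_\pi(x)\ge\gamma p\|\Delta_\pi\|$. ∎

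### A.4 Proof of Theorem 6.4 and Corollary 6.2

*Part (i).* We apply Theorem 6.1 to a function that involves neither the reward nor the policy. Choose $\varepsilon$ attaining the infimum up to a factor of $2$. Put $\varepsilon_j=2^{-j}\mathsf D$, and let $L\ge0$ be the least index with $\varepsilon_L\le4\varepsilon$.

Let $T_j$ be a minimal $\varepsilon_j$-net, so that $T_0$ is a single point. Let $\theta_L:\mathsf X\to T_L$ be a measurable nearest-point map. Obtain $\theta_{j-1}$ by composing $\theta_j$ with a nearest-point map into $T_{j-1}$.

For $1$-Lipschitz $f$, the difference $f\circ\theta_j-f\circ\theta_{j-1}$ is a function of $\theta_j$ bounded by $\varepsilon_{j-1}$. Also $\|f-f\circ\theta_L\|\le4\varepsilon$, and $\mathcal M$ vanishes on constants. Therefore, on every trajectory,
$$\mathcal M(f)\le8\varepsilon H+\Psi,\qquad\Psi:=\sum_{j=1}^L\varepsilon_{j-1}\sum_{z\in T_j}\big|\mathcal M(\mathbf 1\{\theta_j=z\})\big|.$$

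Under any strategy, orthogonality of martingale differences gives $\sum_z\mathsf E\,\mathcal M(\mathbf 1\{\theta_j=z\})^2\le v$. By the Cauchy–Schwarz and Minkowski inequalities,
$$\|\Psi\|_{L^2}\le\sigma:=\sqrt v\sum_{j=1}^L\varepsilon_{j-1}\sqrt{\mathcal N(\varepsilon_j)}\le4\sqrt v\int_\varepsilon^{\mathsf D}\sqrt{\mathcal N(\delta)}\,d\delta.$$
The function $\Psi$ is regular. By Chebyshev's inequality, its optimal simulator satisfies
$$\mathsf E\sup_{\mathbf a}\Psi\le\int_0^\infty\min\{1,\sigma^2/s^2\}\,ds=2\sigma.$$
By (1), $U_{\mathcal S}(x)-V^\star(x)\le\operatorname{Lip}(\Delta_\pi)(8\varepsilon H+2\sigma)$.

*Part (ii).* Let $m=\min\{\lfloor\mathcal N(\varepsilon)/2\rfloor,\lfloor H\rfloor\}$ and $n=\lfloor H/m\rfloor$. A maximal $\varepsilon$-separated set is an $\varepsilon$-net, so there are points $z_1^\pm,\dots,z_m^\pm$ at mutual distances greater than $\varepsilon$. Start at $x=z_1^+$, with the following transitions.

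- The action *toss* moves from $z_i^\pm$ to a uniform element of $\{z_i^+,z_i^-\}$.
- The action *next* moves from $z_i^\pm$ to $z_{i+1}^+$ when $i<m$.
- All other transitions, including those of a third action *quit*, lead to $z_1^+$.

For $s\in\{-1,1\}^m$, set $f_s(z_i^\pm)=\varepsilon(1\pm s_i)/2$, and extend $f_s$ to a $1$-Lipschitz function $\mathsf X\to[0,\varepsilon]$. Give *quit* the reward $-f_s$ and the other actions reward $0$. Let $\pi$ always quit. Then $V^\star=0$ and $\Delta_\pi=f_s+\text{const}$. On trajectories that never quit, $G=\mathcal M(f_s)$.

Fix a simulator, and draw $s$ uniformly and independently of it. We build an action sequence in $m$ stages, starting from $w_1=\emptyset$. At stage $i$ the current word $w_i$ leads to $z_i^+$. Let $\sigma_{i,1},\dots,\sigma_{i,n}$ be the signs of the states that $n$ further tosses would produce. Put
$$S_i=\sum_{k=1}^n\gamma^{|w_i|+k}\sigma_{i,k},\qquad J_i=\mathbf 1\{s_i=\operatorname{sign}S_i\},$$
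with $\operatorname{sign}0=1$. Append these $n$ tosses if $J_i=1$, and in either case append *next*. After stage $m$, play *next* forever. On this action sequence,
$$G=\frac\varepsilon2\sum_{i=1}^mJ_i|S_i|.$$

Given the simulator and $s_1,\dots,s_{i-1}$, the bit $J_i$ is fair. Hence $J=(J_1,\dots,J_m)$ is uniform and *independent of the simulator*. Conditionally on $J$, each $w_i$ is a fixed word, so $\sigma_{i,1},\dots,\sigma_{i,n}$ are independent fair signs.

All exponents in $S_i$ are at most $m(n+1)\le2H$, so all weights are at least $1/16$. Khintchine's inequality gives $\mathsf E\big[|S_i|\,\big|\,J\big]\gtrsim\sqrt n$. Therefore
$$\mathsf EG\gtrsim\varepsilon m\sqrt n\gtrsim\varepsilon\sqrt{mH}.$$
Thus $U_{\mathcal S}(x)\gtrsim\varepsilon\sqrt{mH}$ on average over $s$, and hence for some fixed $s$. ∎

*Proof of Corollary 6.2.* For the discrete metric, $\mathcal N(\delta)=|\mathsf X|$ when $\delta<1$. Use $\varepsilon\to0$ or $\varepsilon=1$ in (i), and $\varepsilon=1/2$ in (ii). For the cube with the supremum norm, $\mathcal N(\delta)=\lceil1/(2\delta)\rceil^d$. Use $\varepsilon=H^{-1/d}/2$ in both parts. ∎

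### A.5 Proof of Theorem 6.5

*Upper bias.* Run $\pi^\star$ from $x$ for $n$ steps, letting the $j$th use of $(y,a)$ read $(\widehat A_j^{y,a},Y_j^{y,a})$. Let $X_t$ be the resulting states, and let $\widehat A_t$ and $e_t(f)$ be the quantities read at time $t$. Each entry is fresh when it is read. Given the past, $\widehat A_t$ therefore has mean $\Delta_\pi(X_t)-\gamma P^\star\Delta_\pi(X_t)$. Hence
$$\mathsf E\sum_{t<n}\gamma^t\widehat A_t=\Delta_\pi(x)-\gamma^n\mathsf E\Delta_\pi(X_n)\ge\Delta_\pi(x)-2\gamma^nHR_{\max}.$$

For every $f\ge0$, telescoping gives
$$\sum_{t<n}\gamma^t\widehat A_t\le f(x)+\sum_{t<n}\gamma^te_t(f).$$
Each stack is read from the top, with decreasing weights in $[0,1]$. By summation by parts, its contribution to the last sum is at most its largest partial sum, the empty sum included. This holds for all $f\ge0$ at once, so $\sum_{t<n}\gamma^t\widehat A_t\le\widehat\Delta$. Taking expectations gives $\mathsf E\widehat V(x)\ge V^\star(x)$.

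*Size of the bias.* Put $\omega^2=\operatorname{osc}(\Delta_\pi)^2+\operatorname{osc}(V^\pi)^2/M_1$, and take $f=\Delta_\pi+\eta H$ with $\eta>0$. For each pair $(y,a)$, the variables $e_j=e_j^{y,a}(f)$ are i.i.d. with mean $-g(y,a)-\eta$.

If $\omega>0$, Hoeffding's lemma gives, for $\theta>0$,
$$\mathsf E\exp(\theta e_j)\le\exp(-\theta\eta+\theta^2\omega^2/8).$$
With $\theta=8\eta/\omega^2$, the process $\exp(\theta\sum_{j\le k}e_j)$ is a supermartingale. The largest partial sum thus exceeds $s>0$ with probability at most $e^{-\theta s}$, and its mean is at most $\omega^2/(8\eta)$. The same bound on the mean is immediate if $\omega=0$. Consequently,
$$\mathsf E\widehat\Delta\le\Delta_\pi(x)+\eta H+\frac{|\mathsf X||\mathsf A|\,\omega^2}{8\eta}.$$
Taking the infimum over $\eta>0$ proves the theorem. ∎
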